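# The Probability of Improvement in Conservative Policy Optimization: Exact and Horizon-Free Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

POMBU, the model-based algorithm of Zhou, Li and Wang, penalizes each change of the policy by $\alpha$ times the uncertainty in the corresponding Q-value. The penalty is meant to make an improvement likely. We determine how likely it is, for tabular policies and posteriors that are independent across time steps. With horizon $H$, the worst-case posterior probability that the return does not decrease is exactly $(\alpha^2/(1+\alpha^2))^H$. The dependence on $H$ disappears if a small loss is tolerated. For every $w>0$, the change in return $\Delta$ satisfies $\mathbb E[(w+\Delta)_+^\lambda]\ge w^\lambda$ with $\lambda=1-\alpha/\sqrt{1+\alpha^2}$, and no smaller exponent works. Neither bound depends on the number of states, actions or updates. We also show that estimating the uncertainty from single rollouts, as the practical algorithm does, raises the required $\alpha$ from order $\sqrt H$ to order $H$.

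## 1 Introduction

A policy optimized in a learned model can exploit the errors of that model. A common remedy is to keep a posterior over models and to change the policy only where the predicted gain is large compared with its uncertainty. When the model is known, the policy improvement theorem turns gains at individual states into a gain in return. Under a posterior, each local gain is only probable, and it is unclear how much confidence survives when the gains are added.

Much work has gone into the uncertainty itself. O'Donoghue et al. [2] bound the posterior variance of Q-values by a Bellman equation. Zhou, Li and Wang [1] tighten the bound, and Luis et al. [3] give an equation for the exact variance. Zhou et al. also use their bound as a penalty in POMBU, aiming at a high probability of improvement. They motivate the penalty by a Gaussian approximation and do not bound that probability. Other uncertainty-aware updates also rest on Gaussian models [4, 5].

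Rigorous guarantees usually require all local estimates to be accurate at once. Baseline bootstrapping [6, 7, 8] takes a union bound over state-action pairs and allows an additive loss. In the Bayesian setting, Lobo et al. [9] divide the failure probability among the states. For POMBU, a union bound of this kind is vacuous once the number of states exceeds $1+\alpha^2$.

We ask what probability of improvement the penalty actually guarantees, and we make three contributions.

First, we find the exact worst case, $(\alpha^2/(1+\alpha^2))^H$. It is the same for one update as for many. It is also the same when the variance bound of [1] is replaced by the exact variance.

Second, we prove a horizon-free inequality and find its optimal exponent. If the improvement is at most $b$, a loss of $w$ or more has probability at most $\log(1+b/w)/(2\alpha^2)$. This is our main result.

Third, we extend both bounds to other measures of uncertainty. In particular, the rollout estimate used in [1] still gives a guarantee, but a provably weaker one.

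## 2 Background

We consider a finite Markov decision process (MDP) $\mathcal M$ with horizon $H$. States carry their time step, so the state space splits into layers $\mathcal S_1,\dots,\mathcal S_H$. The initial distribution on $\mathcal S_1$ is known. The transition probabilities $P_{sas'}$ and the bounded rewards $R_{sa}$ are random and follow a posterior. We write $\mathbb E[X]$ or $\bar X$ for a mean, $\mathbb D[X]$ for a variance, and $x_+$ for $\max(x,0)$. The *mean MDP* has parameters $\bar P$ and $\bar R$.

For a policy $\pi$, let $J(\pi)$ be its expected return in $\mathcal M$ and $d^\pi_s$ its probability of visiting $s$ in $\mathcal M$. Let $V_s$, $Q_{sa}$ and $A_{sa}=Q_{sa}-V_s$ be its values and advantages. All of these are random variables. Values vanish after the last layer.

Zhou et al. define the local uncertainty $u$ and its accumulation $U$ by

$$u_{sa}=\mathbb D\Big[R_{sa}+\sum_{s'}P_{sas'}\bar V_{s'}\Big],\qquad U_{sa}=u_{sa}+\sum_{s',a'}\bar P_{sas'}\pi_{s'a'}U_{s'a'}.$$

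Let $D_{sa}$ be the sum of $u$ along a trajectory that starts at $(s,a)$ and follows $\pi$ in the mean MDP. Then $\mathbb E[D_{sa}]=U_{sa}$. We consider three choices of an uncertainty weight $c_{sa}$:

- the *Bellman weight* $\sqrt{U_{sa}}$, for which the theory of [1] is developed;
- the *exact weight* $\sqrt{\mathbb D[Q_{sa}]}$, studied in [3];
- the *rollout weight* $\mathbb E\sqrt{D_{sa}}$, which results from using Algorithm 1 of [1] inside the penalty.

Fix a penalty coefficient $\alpha>0$ and a clipping parameter $\epsilon\in(0,1)$. The POMBU objective is the clipped surrogate of [11] minus a penalty. For a new policy $\pi'$ it equals $\sum_s\hat d_s\,\ell_s(\pi')$, where $\hat d_s$ is the probability that $\pi$ visits $s$ in the mean MDP and

$$\ell_s(\pi')=\sum_a\min\big\{(\pi'_{sa}-\pi_{sa})\bar A_{sa},\ \epsilon\,\pi_{sa}|\bar A_{sa}|\big\}-\alpha\sum_a|\pi'_{sa}-\pi_{sa}|\,c_{sa}.\tag{1}$$

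A *POMBU update* replaces $\pi$ by a policy that maximizes every $\ell_s$. We thus study the tabular update, without sampling or approximation error.

## 3 Probability of Improvement

This section treats the Bellman and exact weights. We isolate the property of the update that matters, and then give the exact worst case and the horizon-free bound. All proofs are in Appendix A.

### 3.1 Conservative Updates

Let $\mathcal M_h$ denote the rewards and transition probabilities of all states in $\mathcal S_h$. Throughout Sections 3 and 4 we make one assumption.

**Assumption 1.** *The blocks $\mathcal M_1,\dots,\mathcal M_H$ are independent.*

Dependence within a layer is unrestricted. This covers drawing one member of a model ensemble per time step.

In [1] and [3], the MDPs are acyclic and different states are independent. This implies Assumption 1 if each state occurs at only one time step. Otherwise, the graph of all possible transitions is still acyclic, since a simple cycle in it would occur with positive probability. We can then group the time-stamped states by their depth in this graph and pad with zero-reward states. Assumption 1 holds with $H$ replaced by the number of depths, so our horizon-free bounds apply unchanged.

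We begin by relating the weights to the fluctuations of $Q$.

**Lemma 1.** *For every $(s,a)$,*

$$\mathbb D[Q_{sa}]\le U_{sa},\qquad \mathbb E|Q_{sa}-\bar Q_{sa}|\le\sqrt2\,\mathbb E\sqrt{D_{sa}}.$$

The first inequality is Theorem 1 of [1], restated under our assumption. The second applies a known inequality for conditional square functions of martingales [12].

The *local gain* of an update from $\pi$ to $\pi'$ is $G_s=\sum_a(\pi'_{sa}-\pi_{sa})Q_{sa}$, where $Q$ belongs to $\pi$. The performance difference identity [10] states that, in every MDP,

$$J(\pi')-J(\pi)=\sum_s d^{\pi'}_sG_s.\tag{2}$$

Since $\ell_s(\pi)=0$, a POMBU update has $\ell_s(\pi')\ge0$. Dropping the clipping in (1) gives

$$\bar G_s\ge\alpha\sum_a|\pi'_{sa}-\pi_{sa}|\,c_{sa}.\tag{3}$$

With Bellman or exact weights, Lemma 1 and Minkowski's inequality then give

$$\bar G_s\ge\alpha\sqrt{\mathbb D[G_s]}\quad\text{for all }s.\tag{4}$$

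We call any update that satisfies (4) *$\alpha$-conservative*. POMBU performs many updates before it refits its model. We therefore consider any finite sequence $\pi_0,\dots,\pi_m$ computed from one posterior, and write

$$\Delta=J(\pi_m)-J(\pi_0).$$

Our bounds come from reweighting the posterior. Let $\zeta_1,\dots,\zeta_{H+1}$ be auxiliary uniform variables on $(0,1)$, independent of each other and of $\mathcal M$. Let $\mathcal F_h$ be generated by $\mathcal M_1,\zeta_1,\dots,\mathcal M_h,\zeta_h$, with $\mathcal F_0$ trivial. We write $\mathbb E_h$ for expectation given $\mathcal F_h$.

**Lemma 2.** *Suppose that all updates are $\alpha$-conservative. If $Z\ge0$ is bounded and*

$$\mathbb E_h[Z^2]\le(1+\alpha^2)(\mathbb E_hZ)^2\quad\text{for }h=0,\dots,H-1,\tag{5}$$

*then $\mathbb E[Z\Delta]\ge0$.*

For one layer, this is the duality behind good-deal bounds in finance [13]. The work lies in finding a single $Z$ that emphasizes the bad outcomes and satisfies (5) at every layer.

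### 3.2 Exact Worst Case

Call a posterior *simple* if every MDP in it has deterministic transitions and all state-action pairs are independent. Simple posteriors satisfy the two assumptions under which [1] proves its variance bound.

**Theorem 1.** *After any number of $\alpha$-conservative updates,*

$$\Pr\{\Delta\ge0\}\ge\Big(\frac{\alpha^2}{1+\alpha^2}\Big)^H.$$

*For all $\alpha$, $\epsilon$ and $H$, the right side is the infimum of the left side. This remains true for simple posteriors and a single POMBU update with Bellman weights, or with exact weights.*

For one layer the bound is Cantelli's inequality, and a union bound over layers gives $1-H/(1+\alpha^2)$. Theorem 1 shows that the success probabilities multiply, although the local gains of different layers are dependent. It also shows that a fixed $\alpha$ gives almost no protection against tiny losses when the horizon is long.

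### 3.3 Horizon-Free Bound

The examples behind Theorem 1 place the gains of successive layers on widely separated scales. The next theorem shows that this is necessary. Put

$$\kappa=\frac{\alpha}{\sqrt{1+\alpha^2}},\qquad\lambda=1-\kappa\le\frac1{2\alpha^2}.$$

**Theorem 2.** *After any number of $\alpha$-conservative updates, and for every horizon,*

$$\mathbb E\big[(w+\Delta)_+^{\lambda}\big]\ge w^{\lambda}\quad\text{for all }w>0.\tag{6}$$

This is a policy improvement theorem for a risk-averse agent. At every level of wealth $w$, an agent with utility $x_+^{1-\kappa}$ weakly prefers the new policy. It yields two tail bounds.

**Corollary 1.** *In the setting of Theorem 2, let $w>0$. If $\Delta\le b$ almost surely, then*

$$\Pr\{\Delta>-w\}\ge\Big(\frac{w}{w+b}\Big)^{\lambda}\ge1-\frac{\log(1+b/w)}{2\alpha^2}.\tag{7}$$

*Moreover, $\Pr\{\Delta>-w\}\ge\big(1+\bar\Delta/(\kappa w)\big)^{-\lambda/\kappa}$.*

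One can always take $b$ to be the range of the returns. The second bound needs only $\bar\Delta$, which is the improvement predicted by the mean MDP.

**Theorem 3.** *Let $w,b>0$ and*

$$\Big(\frac{1+\kappa}{\kappa}\cdot\frac{w}{w+b}\Big)^{\lambda}<p<1.$$

*There are a horizon, a simple posterior and a single POMBU update such that $\Delta\le b$ and $\Pr\{\Delta>-w\}\le p$. This holds for Bellman weights and for exact weights. Consequently, (6) fails if $\lambda$ is replaced by any smaller positive exponent.*

Thus the first bound in (7) is tight up to the factor $(1+1/\kappa)^\lambda$, which tends to one as $\alpha$ grows.

For example, let $\alpha=5$. At $H=200$, the worst-case probability of no loss is about $0.0004$. If $w=b/99$, the worst-case probability of losing less than $w$, taken over all horizons, lies between $0.914$ and $0.928$.

### 3.4 Discussion

**The Gaussian approximation.** The surrogate objective of [1] is (2) with $d^\pi$ in place of $d^{\pi'}$, and our proofs apply to it unchanged. The penalty was introduced as an approximation to its standard deviation. If it were an upper bound, Cantelli's inequality would give probability $\alpha^2/(1+\alpha^2)$ for every $H$, contrary to Theorem 1. What the penalty omits is the uncertainty about which states are visited.

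**Union bounds.** Cantelli's inequality applied to every state and update gives $1-m|\mathcal S|/(1+\alpha^2)$. Bound (7) replaces the count $m|\mathcal S|$ by about $\frac12\log(1+b/w)$. Unlike the guarantees in [6, 8, 9], it concerns one initial distribution and needs Assumption 1.

**Dependence on the future.** The gain $G_s$ depends on all later layers. Hence (2) is not an adapted sum, and one cannot simply iterate a one-step inequality. This separates our problem from nested risk measures [18], which are built by such an iteration.

**Origin of the method.** Condition (5) is a reverse Hölder inequality. To prove Theorem 2 we take $Z$ to be a negative power of a maximal function, following an idea of Coifman and Rochberg [14]. To obtain the exact constant, we apply the construction of Dubins and Gilat [15] at each step. The example in Theorem 3 uses power functions, which are also extremal in the one-dimensional reverse Hölder theory [16].

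## 4 Other Uncertainty Estimates

The same two reweightings work when the variance is replaced by a tail mean. For $q\in(0,1)$, the mean of the worst $q$-fraction of outcomes of $G$ is [17]

$$\mathrm{CVaR}_q(G)=\sup_{t\in\mathbb R}\big\{t-q^{-1}\mathbb E(t-G)_+\big\}.$$

**Theorem 4.** *Suppose that $\mathrm{CVaR}_q(G_s)\ge0$ at every state in every update. Then*

$$\Pr\{\Delta\ge0\}\ge(1-q)^H,\qquad\mathbb E\big[(w+\Delta)_+^q\big]\ge w^q\quad\text{for all }w>0.$$

*If also $\Delta\le b$, then $\Pr\{\Delta>-w\}\ge(w/(w+b))^q$.*

For instance, let $G_s$ be sub-Gaussian with variance proxy $\sigma_s^2>0$, and let $\bar G_s\ge\alpha\sigma_s$. With $t=\sigma_s/\alpha$ we have $\mathbb E(t-G_s)_+\le t\,\mathbb Ee^{-G_s/t}\le te^{-\alpha^2/2}$. Theorem 4 therefore applies with $q=e^{-\alpha^2/2}$.

We now turn to the rollout weight. It takes the square root before averaging, so it can be smaller than the standard deviation of $Q_{sa}$.

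**Theorem 5.** *Let $\alpha\ge1$. POMBU updates with rollout weights satisfy the hypothesis of Theorem 4 with $q=1/(\sqrt2\alpha)$. Their worst case obeys*

$$\Big(1-\frac1{\sqrt2\,\alpha}\Big)^H\le\inf\Pr\{\Delta\ge0\}\le\Big(1-\frac1{2\alpha}\Big)^{\lfloor H/2\rfloor}.$$

The table lists values of $\alpha$ that suffice for failure probability $\delta\le1/2$, where $\Lambda=\max\{1,\log(1+b/w)\}$. By Theorems 1 and 5, the first two entries of the middle column have the optimal order for $H\ge2$.

| Uncertainty | No loss | Loss below $w$ |
|---|---|---|
| Bellman or exact weight | $\sqrt{H/\delta}$ | $\sqrt{\Lambda/(2\delta)}$ |
| Rollout weight | $H/(\sqrt2\,\delta)$ | $\Lambda/(\sqrt2\,\delta)$ |
| Sub-Gaussian proxy | $\sqrt{2\log(H/\delta)}$ | $\sqrt{2\log(\Lambda/\delta)}$ |

## 5 Counterexamples

We remove each hypothesis in turn. In both cases no value of $\alpha$ restores the guarantees.

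### 5.1 Parameters Reused Across Time

Let $H=3$ and start uniformly on $x_1,\dots,x_n$. Independently for each $i$, with posterior probability $p$ the state $x_i$ pays $-1$ and leads to $y_i$. Otherwise it pays $1$ and ends the episode. At $y_i$ the agent can stop or return to $x_i$, and both actions pay zero.

Moving probability $t>0$ from stopping to returning has local gain $t$ times the reward of $x_i$. This update is $\alpha$-conservative when $p$ is small. However, $y_i$ is reached only if that reward is $-1$. Hence $\Delta\le0$ always, and $\Pr\{\Delta<0\}=1-(1-p)^n\to1$. Adding a clock makes this MDP acyclic, but the two copies of $x_i$ then violate Assumption 1.

### 5.2 A Positive Total Objective

Let $H=2$. The initial state pays zero. It leads to $x$ with posterior probability $p$, and to $y$ otherwise. The two actions pay $(1,-1)$ at $x$ and $(-p,p)$ at $y$. Under the uniform policy all uncertainty weights vanish.

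Move probability $t\in(0,\epsilon/2]$ to the first action at both states. The total objective is $2tp^2>0$, yet $\Pr\{\Delta\ge0\}=p$ can be arbitrarily small. Policies with shared parameters therefore need a check at each state. Keeping the old policy wherever $\ell_s(\pi')<0$ restores (3).

## 6 Conclusion

The uncertainty penalty of POMBU yields a policy improvement theorem without any Gaussian assumption. Excluding all losses costs one factor $\alpha^2/(1+\alpha^2)$ per time step. Excluding losses above a tolerance costs only a small power of that tolerance, whatever the horizon. Our results concern a fixed posterior. We leave open what can be guaranteed when updates alternate with data collection, as well as the exact constants for rollout weights.

## References

[1] Q. Zhou, H. Li, J. Wang. Deep model-based reinforcement learning via estimated uncertainty and conservative policy optimization. AAAI, 2020. arXiv:1911.12574.

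[2] B. O'Donoghue, I. Osband, R. Munos, V. Mnih. The uncertainty Bellman equation and exploration. ICML, 2018.

[3] C. E. Luis, A. G. Bottero, J. Vinogradska, F. Berkenkamp, J. Peters. Model-based uncertainty in value functions. AISTATS, 2023.

[4] D. Schneegass, A. Hans, S. Udluft. Uncertainty in reinforcement learning: awareness, quantisation, and control. In *Robot Learning*, 2010.

[5] Y. Oren et al. Towards optimal policy improvement. arXiv:2610.01566, 2026.

[6] R. Laroche, P. Trichelair, R. Tachet des Combes. Safe policy improvement with baseline bootstrapping. ICML, 2019.

[7] K. Nadjahi, R. Laroche, R. Tachet des Combes. Safe policy improvement with soft baseline bootstrapping. arXiv:1907.05079, 2019.

[8] P. Scholl, F. Dietrich, C. Otte, S. Udluft. Safe policy improvement approaches and their limitations. arXiv:2208.00724, 2022.

[9] E. A. Lobo, C. Cousins, Y. Zick, M. Petrik. Percentile criterion optimization in offline reinforcement learning. NeurIPS, 2023.

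[10] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[11] J. Schulman, F. Wolski, P. Dhariwal, A. Radford, O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

[12] G. Wang. Sharp inequalities for the conditional square function of a martingale. *Ann. Probab.* 19, 1991.

[13] J. H. Cochrane, J. Saá-Requejo. Beyond arbitrage: good-deal asset price bounds in incomplete markets. *J. Polit. Econ.* 108, 2000.

[14] R. R. Coifman, R. Rochberg. Another characterization of BMO. *Proc. Amer. Math. Soc.* 79, 1980.

[15] L. E. Dubins, D. Gilat. On the distribution of maxima of martingales. *Proc. Amer. Math. Soc.* 68, 1978.

[16] L. D'Apuzzo, C. Sbordone. Reverse Hölder inequalities: a sharp result. *Rend. Mat. Appl.* 10, 1990.

[17] R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. *J. Risk* 2, 2000.

[18] D. A. Iancu, M. Petrik, D. Subramanian. Tight approximations of dynamic risk measures. *Math. Oper. Res.* 40, 2015.

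# Appendix

## A Proofs

We first prove Lemmas 1 and 2. We then construct the two reweightings and the worst-case posteriors, and finally prove the theorems.

### A.1 Proof of Lemma 1

Let $s\in\mathcal S_h$. Draw $\mathcal M$, and then draw a trajectory $(s^l,a^l)_{l=h}^H$ in $\mathcal M$ that starts at $(s,a)$ and follows $\pi$. Put

$$e_l=R_{s^la^l}+\sum_{s'}P_{s^la^ls'}\bar V_{s'}-\bar Q_{s^la^l},\qquad F_l=\sum_{j=h}^le_j.$$

The Bellman equation gives $Q_{sa}-\bar Q_{sa}=e_h+\sum_{s'}P_{sas'}(V_{s'}-\bar V_{s'})$. Unrolling it, we obtain

$$Q_{sa}-\bar Q_{sa}=\mathbb E[F_H\mid\mathcal M].\tag{8}$$

Let $\mathcal H_l$ be generated by $\mathcal M_1,\dots,\mathcal M_{l-1}$ and the trajectory up to $(s^l,a^l)$. By Assumption 1, $\mathcal M_l$ is independent of $\mathcal H_l$, and $\bar Q=\bar R+\bar P\bar V$. Given $\mathcal H_l$, the variable $e_l$ therefore has mean zero and variance $u_{s^la^l}$, and the next state has law $\bar P_{s^la^l}$. In particular, the trajectory is distributed as in the mean MDP. Since $F_{l-1}$ is $\mathcal H_l$-measurable, $\mathbb E[F_H^2]=U_{sa}$. Jensen's inequality and (8) give the first claim.

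For the second, fix $\iota>0$ and put $D_l=\iota+\sum_{j=h}^lu_{s^ja^j}$, which is $\mathcal H_l$-measurable. Then

$$\mathbb E\frac{F_l^2}{\sqrt{D_l}}=\mathbb E\frac{F_{l-1}^2+D_l-D_{l-1}}{\sqrt{D_l}}\le\mathbb E\frac{F_{l-1}^2}{\sqrt{D_{l-1}}}+2\,\mathbb E\big[\sqrt{D_l}-\sqrt{D_{l-1}}\big].$$

Summing over $l$ gives $\mathbb E[F_H^2/\sqrt{D_H}]\le2\,\mathbb E\sqrt{D_H}$. By Cauchy–Schwarz, $\mathbb E|F_H|\le\sqrt2\,\mathbb E\sqrt{D_H}$. Let $\iota\to0$ and use (8). ∎

### A.2 Proof of Lemma 2

Consider one update and a state $s\in\mathcal S_{h+1}$. The probability $d^{\pi'}_s$ is nonnegative and $\mathcal F_h$-measurable. The gain $G_s$ is a function of $\mathcal M_{h+1},\dots,\mathcal M_H$, so it is independent of $\mathcal F_h$.

By (5), the conditional standard deviation of $Z$ is at most $\alpha\,\mathbb E_hZ$. Conditional Cauchy–Schwarz and (4) give

$$\mathbb E_h[ZG_s]\ge(\mathbb E_hZ)\big(\bar G_s-\alpha\sqrt{\mathbb D[G_s]}\big)\ge0.$$

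Hence $\mathbb E[Zd^{\pi'}_sG_s]\ge0$. Sum over states and updates, using (2). ∎

### A.3 Two Reweightings

**Lemma 3.** *Let $q\in(0,1)$, and let $B$ be an event with $\Pr(B^c)<(1-q)^H$. Then $B$ contains an event of positive probability whose indicator $Z$ satisfies $qZ\le\mathbb E_hZ$ for $h=0,\dots,H-1$.*

*Proof.* Put $B_H=B$. For $h=H-1,\dots,0$, define

$$C_h=\{\Pr(B_{h+1}\mid\mathcal F_h)\ge q\},\qquad B_h=B_{h+1}\cap C_h.$$

On $C_h$, the events $B_{h+1}^c$ and $B_h^c$ have the same probability given $\mathcal F_h$. Off $C_h$, the first has conditional probability greater than $1-q$. Hence $\Pr(B_{h+1}^c)\ge(1-q)\Pr(B_h^c)$. It follows that $\Pr(B_0^c)\le(1-q)^{-H}\Pr(B^c)<1$.

Let $Z=\mathbf 1_{B_0}$. For each $h$ we have $B_0=B_{h+1}\cap C_0\cap\dots\cap C_h$, and $C_0,\dots,C_h\in\mathcal F_h$. Therefore

$$\mathbb E_hZ=\mathbf 1_{C_0\cap\dots\cap C_h}\Pr(B_{h+1}\mid\mathcal F_h)\ge qZ.\qquad∎$$

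In the next lemma, $\lambda\in(0,1)$ is arbitrary, $\kappa=1-\lambda$ and $\theta=\kappa/\lambda$. We will use the identities

$$1+\theta=\frac1\lambda,\qquad\frac{\theta}{1+\theta}=\kappa,\qquad\frac{2\theta}{1+2\theta}=\frac{2\kappa}{1+\kappa},\qquad\frac{1+2\theta}{1+\theta}=1+\kappa.\tag{9}$$

**Lemma 4.** *Let $X\ge0$ be a bounded function of $\mathcal M$ with $\bar X>0$. There is a bounded $Z\ge0$ such that, for $h=0,\dots,H$,*

$$(1-\kappa^2)\,\mathbb E_h[Z^2]\le(\mathbb E_hZ)^2,\qquad\lambda Z\le\mathbb E_hZ,\tag{10}$$

*and*

$$\mathbb EZ=\lambda\bar X^{-\theta},\qquad X^\theta\,\mathbb E_HZ\le\lambda.\tag{11}$$

*Proof.* Let $X_h=\mathbb E_hX$, which is a function of $\mathcal M_1,\dots,\mathcal M_h$. We construct an upper bound $N$ on the martingale $(X_h)$ whose conditional laws are explicit, and take $Z=N^{-\theta}$.

*Step 1: one layer.* For $h\ge1$, let $\mu_h$ be the law of $X_h$ given $\mathcal F_{h-1}$. Let $g_h$ be its nonincreasing quantile function on $(0,1)$. The randomized rank

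$$\xi_h=\mu_h((X_h,\infty))+\zeta_h\,\mu_h(\{X_h\})$$

is $\mathcal F_h$-measurable and is uniform given $\mathcal F_{h-1}$. Moreover, $X_h=g_h(\xi_h)$ almost surely. Define

$$K_h=\frac1{\xi_h}\int_0^{\xi_h}g_h(v)\,dv\ \ge X_h.$$

The map $v\mapsto v^{-1}\int_0^vg_h$ is continuous and nonincreasing on $(0,1]$, and equals $X_{h-1}$ at $v=1$. For $y\ge X_{h-1}$, it therefore exceeds $y$ exactly on an interval $(0,v_y)$, possibly empty, with $\int_0^{v_y}(g_h-y)=0$. Thus

$$\mathbb E_{h-1}\big[(X_h-y)\mathbf 1\{K_h>y\}\big]=0\quad\text{on }\{X_{h-1}\le y\}.\tag{12}$$

*Step 2: all layers.* Put

$$N_0=\bar X,\qquad N_h=\max(N_{h-1},K_h),\qquad N=\max(N_H,X/\zeta_{H+1}).$$

Then $N\ge N_h\ge X_h$. We claim that, for every $y>0$,

$$\Pr(N>y\mid\mathcal F_h)=X_h/y\quad\text{on }\{N_h\le y\}.\tag{13}$$

For $h=H$ this follows from the definition of $N$. Suppose it holds for $h$. On $\{N_{h-1}\le y\}$, equation (12) gives

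$$\Pr(N>y\mid\mathcal F_{h-1})=\mathbb E_{h-1}\Big[\mathbf 1\{K_h>y\}+\frac{X_h}{y}\mathbf 1\{K_h\le y\}\Big]=\frac{\mathbb E_{h-1}X_h}{y}=\frac{X_{h-1}}y.$$

This proves (13). Hence, given $\mathcal F_h$, the variable $N$ has the law of $\max(N_h,X_h/\zeta)$ with $\zeta$ uniform.

*Step 3: moments.* Let $Z=N^{-\theta}$, which is at most $\bar X^{-\theta}$. Put $x=X_h/N_h\in[0,1]$. Given $\mathcal F_h$, the variable $N_h^\theta Z$ equals $1$ with probability $1-x$ and otherwise has the law of $\zeta^\theta$. By (9),

$$\mathbb E_hZ=N_h^{-\theta}(1-\kappa x),\qquad\mathbb E_h[Z^2]=N_h^{-2\theta}\Big(1-\frac{2\kappa x}{1+\kappa}\Big).$$

Consequently,

$$(\mathbb E_hZ)^2-(1-\kappa^2)\,\mathbb E_h[Z^2]=N_h^{-2\theta}\kappa^2(1-x)^2\ge0.$$

Also $\mathbb E_hZ\ge\lambda N_h^{-\theta}\ge\lambda Z$, so (10) holds. At $h=0$ we have $x=1$, which gives the first part of (11). The second part follows from $X^\theta Z\le\zeta_{H+1}^\theta$. ∎

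### A.4 Worst-Case Posteriors

A *road* is a simple posterior with a fixed initial state, a single action "go" at each state, and marked states $s_1,\dots,s_n$ in increasing layers. Ending an episode early means entering a path of zero-reward states.

Let $I_k$ indicate that $s_k$ is visited, and let $T_k$ be the return from $s_k$. Let $\sigma_k$ be the weight of $(s_k,\mathrm{go})$, which we assume to be positive. On a road, $\mathcal M$ determines the trajectory. By (8), the Bellman and exact weights then both equal $\sqrt{\mathbb D[T_k]}$, as also noted in [3].

**Lemma 5.** *Fix one of the three weights, a road, $\beta>\alpha$ and $\omega_1,\dots,\omega_n>0$. Put*

$$W=\sum_{k=1}^n\omega_kI_k\,(T_k-\bar T_k+\beta\sigma_k).$$

*For every $\iota>0$, there are a simple posterior with the same horizon and a policy whose unique POMBU update satisfies $|\Delta-W|\le\iota$ almost surely.*

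*Proof.* At $s_k$, add an action "stop" that pays the known amount $\bar T_k-\beta\sigma_k$ and ends the episode. Its weight is zero. Let $\pi$ stop at $s_k$ with probability $\eta\omega_k$.

As $\eta\to0$, the probability of ever stopping tends to zero uniformly in $\mathcal M$. Hence $Q_{s_k,\mathrm{go}}\to T_k$ uniformly. The weight $c$ of $(s_k,\mathrm{go})$ tends to $\sigma_k$, and the gap $g=\bar Q_{s_k,\mathrm{go}}-\bar Q_{s_k,\mathrm{stop}}$ tends to $\beta\sigma_k$.

Write $r=\eta\omega_k$. For small $\eta$ we have $r<1/2$ and $rg<\alpha c<g$. If probability $t$ is moved from stop to go, (1) becomes

$$\ell_{s_k}=rg\min\{t,\epsilon(1-r)\}+(1-r)g\min\{t,\epsilon r\}-\alpha c|t|.$$

Its slope is at least $g-\alpha c>0$ for $t<\epsilon r$, and at most $rg-\alpha c<0$ for $t>\epsilon r$. The unique maximizer is therefore $t=\epsilon\eta\omega_k$.

Since $d^{\pi'}_{s_k}\to I_k$ uniformly, (2) shows that $\Delta/(\epsilon\eta)\to W$ uniformly. Finally, divide all rewards by $\epsilon\eta$. This rescales (1) and leaves its maximizer unchanged. ∎

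**Lemma 6.** *Suppose a road has finitely many possible MDPs, and let $\beta>\alpha$. Let $\Gamma_1,\dots,\Gamma_n$ be events such that, on $\Gamma_k$, the last marked state visited is $s_k$ and $T_k-\bar T_k+\beta\sigma_k<0$. Then the construction of Lemma 5 can be chosen so that $\Delta<0$ on $\bigcup_k\Gamma_k$.*

*Proof.* On $\Gamma_k$, the terms of $W$ after the $k$th vanish, and the coefficient of $\omega_k$ is negative. Choose $\omega_1,\omega_2,\dots$ in turn, each large enough that $W\le-1$ on $\Gamma_k$. Apply Lemma 5 with $\iota=1/2$. ∎

### A.5 Proof of Theorem 1

*Lower bound.* Let $q=1/(1+\alpha^2)$, and suppose that $\Pr\{\Delta\ge0\}<(1-q)^H$. Apply Lemma 3 to $B=\{\Delta<0\}$. The resulting $Z$ has $\mathbb E[Z\Delta]<0$. Multiplying $qZ\le\mathbb E_hZ$ by $Z$ and applying $\mathbb E_h$ gives (5). This contradicts Lemma 2.

*Sharpness.* Fix $0<p<1/(1+\alpha^2)$ and $\alpha<\beta<\sqrt{(1-p)/p}$. Take a road that starts at $s_1$, with $s_k\in\mathcal S_k$ for $k=1,\dots,H$. Independently for each $k$, with posterior probability $p$ the state $s_k$ *breaks*: it pays $-\gamma^k$ and ends the episode. Otherwise it pays zero and, if $k<H$, leads to $s_{k+1}$.

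As $\gamma\downarrow0$, the variable $T_k/\gamma^k$ converges uniformly to minus the indicator that $s_k$ breaks. Let $\Gamma_k$ be the event that the first break is at $s_k$. On $\Gamma_k$,

$$\gamma^{-k}(T_k-\bar T_k+\beta\sigma_k)\to-(1-p)+\beta\sqrt{p(1-p)}<0.$$

For small $\gamma$, Lemma 6 gives an update with $\Pr\{\Delta\ge0\}\le(1-p)^H$. Let $p\uparrow1/(1+\alpha^2)$. ∎

### A.6 Proof of Theorem 2 and Corollary 1

Let $X=(w+\Delta)_+^\lambda$, so that $(w+\Delta)_+=X^{1+\theta}$. Lemma 2 with $Z=1$ gives $\bar\Delta\ge0$, and hence $\bar X>0$.

Now take $Z$ from Lemma 4. Since $1-\kappa^2=1/(1+\alpha^2)$, it satisfies (5), so $\mathbb E[Z\Delta]\ge0$. By (11),

$$w\lambda\bar X^{-\theta}=w\,\mathbb EZ\le\mathbb E[Z(w+\Delta)]\le\mathbb E\big[X\cdot X^\theta\,\mathbb E_HZ\big]\le\lambda\bar X.\tag{14}$$

Thus $\bar X^{1/\lambda}\ge w$, which is (6).

If $\Delta\le b$, then $\bar X\le(w+b)^\lambda\Pr\{\Delta>-w\}$. This gives the first inequality in (7). The second follows from $e^{-z}\ge1-z$ and $\lambda\le1/(2\alpha^2)$.

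For the last claim, (4) gives $\mathbb E|G_s|\le(\bar G_s^2+\mathbb D[G_s])^{1/2}\le\bar G_s/\kappa$. Since $d^{\pi'}_s$ and $G_s$ are independent, (2) yields $\mathbb E|\Delta|\le\bar\Delta/\kappa$. By Hölder's inequality,

$$w^\lambda\le\bar X\le(w+\bar\Delta/\kappa)^\lambda\,\Pr\{\Delta>-w\}^{\kappa}.$$

Rearranging completes the proof. ∎

### A.7 Proof of Theorem 3

By rescaling rewards, we may assume that $w+b=p^{-1/\lambda}$. The hypothesis on $p$ then reads $w<\kappa/(1+\kappa)$. Let $\theta=\kappa/\lambda$. For $H\ge2$, put $v_k=p^{(k-1)/(H-1)}$ for $1\le k\le H$, and $v_{H+1}=0$.

Take a road that starts at $s_1$, with $s_k\in\mathcal S_k$. The parameters of $s_k$ are determined by an independent variable $Y_k$, uniform on $(0,v_k)$. If $Y_k>v_{k+1}$, the state pays $-Y_k^\theta$ and ends the episode. Otherwise it pays zero and leads to $s_{k+1}$.

By backward induction, $T_k$ has the law of $-(v_k\zeta)^\theta$ with $\zeta$ uniform. We have $\mathbb E\zeta^\theta=\lambda$ and $\mathbb E\zeta^{2\theta}=\lambda/(1+\kappa)=(1+\alpha^2)\lambda^2$. Therefore

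$$\bar T_k=-\lambda v_k^\theta,\qquad\sigma_k=\alpha\lambda v_k^\theta,\qquad-\bar T_k+\alpha\sigma_k=\frac{v_k^\theta}{1+\kappa}.$$

Let $s_\tau$ be the last marked state visited. Then $\Pr\{\tau=H\}=p$, and $T_k=-Y_\tau^\theta$ for $k\le\tau$. Choose

$$\omega_1=1,\qquad\omega_k=\int_{v_k}^{v_{k-1}}(2\theta+1)v^{-2\theta-2}\,dv\quad(k\ge2).$$

Then $\sum_{k\le\tau}\omega_k=v_\tau^{-2\theta-1}$. Since $v_k\le v$ in each integral, (9) gives

$$\sum_{k\le\tau}\omega_kv_k^\theta\le1+\int_{v_\tau}^1(2\theta+1)v^{-\theta-2}\,dv=1+(1+\kappa)\big(v_\tau^{-1/\lambda}-1\big).$$

Let $W_0$ be the sum $W$ of Lemma 5 evaluated at $\beta=\alpha$. Combining the last three displays,

$$W_0=\sum_{k\le\tau}\omega_k\Big(\frac{v_k^\theta}{1+\kappa}-Y_\tau^\theta\Big)\le-\frac{\kappa}{1+\kappa}+v_\tau^{-1/\lambda}\Big(1-(Y_\tau/v_\tau)^\theta\Big).$$

Since $v_\tau\ge p$, we always have $W_0\le-\kappa/(1+\kappa)+p^{-1/\lambda}<b$. On $\{\tau<H\}$ we also have $Y_\tau/v_\tau>p^{1/(H-1)}$, so that

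$$W_0\le-\frac\kappa{1+\kappa}+p^{-1/\lambda}\big(1-p^{\theta/(H-1)}\big).$$

Fix $H$ large enough that the right side is less than $-w$. Both strict inequalities have a uniform margin. They therefore persist for $\beta$ slightly above $\alpha$, and by Lemma 5 they hold for $\Delta$. Thus $\Delta\le b$ and $\Pr\{\Delta>-w\}\le p$.

Finally, let $0<\lambda'<\lambda$ and $x=w/(w+b)$. For small $x$ we may take $p=2\big((1+1/\kappa)x\big)^\lambda$. Then

$$\mathbb E\big[(w+\Delta)_+^{\lambda'}\big]\le p\,x^{-\lambda'}w^{\lambda'},$$

and $p\,x^{-\lambda'}\to0$ as $x\to0$. ∎

### A.8 Proof of Theorem 4

Let $Z\ge0$ be bounded, with $qZ\le\mathbb E_hZ$ for all $h<H$. For $s\in\mathcal S_{h+1}$ and any $t$, the independence of $G_s$ and $\mathcal F_h$ gives

$$\mathbb E_h[ZG_s]\ge t\,\mathbb E_hZ-\mathbb E_h[Z(t-G_s)_+]\ge(\mathbb E_hZ)\big(t-q^{-1}\mathbb E(t-G_s)_+\big).$$

Taking the supremum over rational $t$ shows that $\mathbb E_h[ZG_s]\ge0$. As in A.2, it follows that $\mathbb E[Z\Delta]\ge0$.

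This applies to the indicator of Lemma 3, which gives $\Pr\{\Delta\ge0\}\ge(1-q)^H$ as in A.5. By (10), it also applies to the variable $Z$ of Lemma 4 with $\lambda=q$ and $X=(w+\Delta)_+^q$. Then (14) gives $\bar X\ge w^q$, and the tail bound follows as in A.6. ∎

### A.9 Proof of Theorem 5

*Lower bound.* Lemma 1 and (3) give $\mathbb E|G_s-\bar G_s|\le\sqrt2\,\bar G_s/\alpha$. Taking $t=\bar G_s$ and $q=1/(\sqrt2\alpha)$, we obtain

$$\mathrm{CVaR}_q(G_s)\ge\bar G_s-\frac{\mathbb E|G_s-\bar G_s|}{2q}\ge0.$$

Theorem 4 now applies.

*Upper bound.* The case $H=1$ is trivial, so let $n=\lfloor H/2\rfloor\ge1$. Fix $0<p<1/(2\alpha)$, $\alpha<\beta<1/(2p)$ and $\gamma\in(0,1)$. Take a road that starts at $s_1$, with $s_k\in\mathcal S_{2k-1}$. Let $s_{n+1}$ stand for the end of the episode. The following choices are independent under the posterior.

- The state $s_k$ pays zero. With probability $2p$ it leads to a state $z_k$. Otherwise it leads to a zero-reward state, which is followed by $s_{k+1}$.
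- With probability $1/2$, the state $z_k$ pays $-\gamma^k$ and ends the episode. Otherwise it pays $\gamma^k$ and leads to $s_{k+1}$.

All mean values on this road are zero. The local uncertainty is therefore $\gamma^{2k}$ at $z_k$ and zero elsewhere. Since the square root is subadditive, the rollout weights satisfy

$$0<\sigma_k\le\sum_{j\ge k}2p\,\gamma^j=\frac{2p\,\gamma^k}{1-\gamma}.$$

Let $\Gamma_k$ be the event that $z_k$ is visited and pays $-\gamma^k$. On $\Gamma_k$, for small $\gamma$,

$$T_k-\bar T_k+\beta\sigma_k\le\gamma^k\Big(-1+\frac{2p\beta}{1-\gamma}\Big)<0.$$

The union of these events has probability $1-(1-p)^n$. Lemma 6 gives an update with $\Pr\{\Delta\ge0\}\le(1-p)^n$. Let $p\uparrow1/(2\alpha)$. ∎
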